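\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\setkomafont{paragraph}{\normalfont\itshape}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE \textbf{Locality Gap of Single-Swap Heuristics\\[3pt] for Fuzzy $K$-Means}}
\bigskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
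Fuzzy $K$-means is the standard soft version of $K$-means, with a fuzzifier $m>1$ that controls how much the clusters overlap.
The single-swap heuristic for its discrete version is known to be PLS-complete, but the quality of its local optima has remained open.
We show that in Euclidean space of any dimension, every local optimum is within a factor of the global optimum that depends only on $m$.
In general metric spaces the same is true if and only if $m<3$, and for $m\geq3$ no constant number of simultaneous swaps restores the guarantee.
We also show that, in contrast to $K$-means, multi-swap is not an approximation scheme in fixed dimension.
\end{abstract}

\section{Introduction}

In a soft clustering, a point may belong to several clusters, each to some degree.
The best known objective of this kind is fuzzy $K$-means, also called fuzzy $c$-means \cite{dunn73,bezdek81}.
It resembles a facility location problem, except that every open center helps to serve every client.
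For hard clustering, exchanging one center at a time already gives a constant approximation factor.
Brauer \cite{brauer17} proved that this heuristic is tightly PLS-complete for discrete fuzzy $K$-means and pointed out that nothing was known about the quality of its solutions.
In this paper, we determine for which fuzzifiers it has a constant approximation factor, both in Euclidean and in general metric spaces.

\subsection{Problem Definitions}

Fix a real \emph{fuzzifier} $m>1$.
An instance of \textsc{Discrete Fuzzy $K$-Means} (DFKM) consists of a finite metric space $(X,d)$ of clients, positive weights $w:X\to\N$, and a number $1\leq K<\abs{X}$.
We look for a set $A\subset X$ of $K$ centers and memberships $\mu_a(x)\geq0$ with $\sum_{a\in A}\mu_a(x)=1$ that minimize
\[ \sum_{x\in X}w(x)\sum_{a\in A}\mu_a(x)^m\,d(x,a)^2\ . \]
The instance is \emph{Euclidean} if $X\subset\R^D$ for some $D$ and $d$ is the Euclidean distance.
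The problem studied in \cite{brauer17} is the Euclidean one with $m=2$.

Throughout the paper, we write
\[ p=\frac{2}{m-1}\ ,\qquad S_A(x)=\sum_{a\in A}d(x,a)^{-p}\ ,\qquad r_A(x)=S_A(x)^{-1/p}\ , \]
with $r_A(x)=0$ for $x\in A$.
For fixed $A$, the optimal memberships of $x\notin A$ are $\mu_a(x)=(r_A(x)/d(x,a))^p$, and a center belongs entirely to itself \cite{dunn73,bezdek81}.
The resulting cost is
\[ \phi(A)=\sum_{x\in X}w(x)\,r_A(x)^2\ . \]

\subsection{Local Search}

The \emph{$q$-swap} neighbourhood of $A$ consists of all sets $A'\subset X$ with $\abs{A'}=K$ and $\abs{A\setminus A'}\leq q$.
The $q$-swap heuristic moves to a cheaper neighbour until there is none, and \emph{single-swap} is the case $q=1$.
The \emph{locality gap} on a class of instances is the supremum of $\phi(L)/\phi(O)$, taken over all instances in the class, all local optima $L$ and all global optima $O$.

\subsection{Related Work}

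Arya et al.\ bounded the locality gap of swap heuristics for metric $K$-median and facility location \cite{arya04}.
Kanungo et al.\ did so for Euclidean $K$-means \cite{kanungo04}, and Gupta and Tangwongsan for powers of arbitrary metrics \cite{gupta08}.
In fixed dimension, the locality gap of $q$-swap for $K$-means tends to $1$ as $q$ grows \cite{cohen16,friggstad16}.
Finding an exact single-swap optimum is PLS-complete for facility location and discrete $K$-means \cite{brauer17,brauer17b}, and for DFKM with $m=2$ \cite{brauer17}.

The fuzzy and the hard cost of a set of centers differ by a factor of at most $K^{m-1}$.
Guarantees for $K$-means therefore carry over at a loss that is polynomial in $K$ \cite{aggarwal12,blomer16}.
Bl\"omer, Brauer and Bujna gave approximation schemes for fuzzy $K$-means whose running time is exponential in $K$ \cite{blomer16,blomer18}.
We know of no earlier bound on the locality gap of DFKM that is independent of $K$.
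In high dimension, the centers computed by the alternating fuzzy $K$-means algorithm tend to collapse onto the mean of the data \cite{winkler11}.
Our lower bounds use collapsed solutions of this kind.

\subsection{Our Contribution}

Our main result answers the question of \cite{brauer17} for every fuzzifier.

\begin{theorem}\label{thm:euclid}
For every $m>1$, the locality gap of single-swap on Euclidean DFKM instances is bounded by a constant that depends only on $m$.
\end{theorem}

For hard clustering, such a bound needs only the triangle inequality.
For fuzzy clustering, the triangle inequality suffices up to a sharp threshold.

\begin{theorem}\label{thm:metric}
For $1<m<3$, the locality gap of single-swap on all metric DFKM instances is bounded by a constant that depends only on $m$.
For $m\geq3$, the locality gap of $q$-swap is unbounded for every $q$, even on unweighted point sets in $\ell_1$.
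\end{theorem}

The approximation schemes of \cite{cohen16,friggstad16} do not carry over.

\begin{theorem}\label{thm:noptas}
For $m=2$ and every $q$, the locality gap of $q$-swap on unweighted point sets in $\R^5$ is at least $13/12$.
\end{theorem}

The usual analysis charges the cost of closing centers to the optimal solution.
Here, closing each center of $L$ in turn costs at least $(m-1)\phi(L)$ in total, while opening each optimal center in turn may save only $\phi(L)$.
We argue by counting instead.
If the optimum were much cheaper than $L$, then the clients that matter would sit next to the $K$ optimal centers.
Each optimal center distributes one unit of membership over $L$.
We show that a center of $L$ can resist all swaps only if it collects strictly more than one unit.
This fails for centers that lie very close to an optimal one, so these are treated separately.
They resemble the isolated pairs of \cite{cohen16}.
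The constants that we obtain are large, and we do not evaluate them.

We present the counting argument in Section~\ref{sec:count} and complete it for metric and Euclidean instances in Sections~\ref{sec:metric} and~\ref{sec:euclid}.
The lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}

We write $A-a+b$ for $(A\setminus\{a\})\cup\{b\}$, and $n_A(x,t)$ for the number of points of $A$ at distance at most $t$ from $x$.
Then
\begin{equation}\label{eq:layer}
S_A(x)=\int_0^\infty n_A(x,t)\,p\,t^{-p-1}\,dt\ .
\end{equation}

\begin{lemma}\label{lem:lip}
For $A\neq\emptyset$ we have $r_A(x)\leq d(x,A)$ and $r_A(x)\leq r_A(y)+d(x,y)$.
\end{lemma}

\begin{proof}
The first bound is immediate and implies the second for $y\in A$.
For $y\notin A$, it gives $d(x,a)\leq(1+d(x,y)/r_A(y))\,d(y,a)$ for all $a\in A$, and the second bound follows.
\end{proof}

The next lemma is Vitali's covering argument.

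\begin{lemma}\label{lem:vitali}
For $M>0$, at most $\abs{B}/M$ points $a\in A$ admit a radius $t$ with $n_B(a,t)\geq M\,n_A(a,2t)$.
\end{lemma}

\begin{proof}
Choose one such ball for each of these points.
Process the balls by decreasing radius and keep a ball if it is disjoint from all balls kept so far.
After doubling their radii, the kept balls cover all of these points.
Summing the assumed inequality over the kept balls proves the bound.
\end{proof}

Suppose that a client has membership $\mu\in(0,1)$ in some center, and that a swap multiplies its distance to this center by $t$.
Its cost is then multiplied by $h_\mu(t)=(1-\mu+\mu t^{-p})^{-2/p}$, where $h_\mu(0)=0$.
This is the square of a weighted power mean of $1$ and $t$.
Hence $h_\mu(t)$ is strictly decreasing in $p$ for $t>1$, and
\begin{equation}\label{eq:mean}
h_\mu(t)\leq t^{2\mu}\leq1+\mu(t^2-1)\ .
\end{equation}
We bound the relative change $h_\mu(t)-1$ from above by the increasing function
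\[ f_\mu(t)=\begin{cases} h_\mu(t)-1&\text{if }t\geq1\\ \min\{2\mu,1\}\,(t-1)&\text{if }t<1\ .\end{cases} \]
By \eqref{eq:mean} and concavity,
\begin{equation}\label{eq:linear}
f_\mu(t)\leq2\mu(t-1)\qquad\text{for }\mu\leq1/2\ .
\end{equation}
As long as $\mu$ is bounded away from $1$, differentiation (one-sided at the break points) gives
\begin{equation}\label{eq:smooth}
\abs{f_\mu(t)}/\mu\ ,\ \abs{\partial_\mu f_\mu(t)}=\cO(\min\{1,\abs{t-1}\})\qquad\text{and}\qquad\partial_tf_\mu(t)=\cO(\mu/(1+t))\ .
\end{equation}

\section{The Counting Argument}\label{sec:count}

Theorem~\ref{thm:euclid} and the first part of Theorem~\ref{thm:metric} follow from the next proposition with $\tau=0$.

\begin{proposition}\label{prop:main}
Assume that either
\begin{itemize}
\item[\normalfont(M)] $m<3$, that is $p>1$, or
\item[\normalfont(E)] $m\geq3$, that is $p\leq1$, and the instance is Euclidean.
\end{itemize}
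Let $L,O\subset X$ have size $K$, let $\tau\geq0$, and suppose that $\phi(L-l+o)\geq\phi(L)-\tau$ for all $l\in L$ and $o\in O\setminus L$.
Then $\phi(L)\leq\gamma\,(\phi(O)+K\tau)$, where $\gamma$ depends only on $m$.
\end{proposition}

The proof has three parts.
We first classify centers and clients, then derive the inequalities that local optimality provides, and finally count memberships.

We may assume $K\geq2$ and $O\neq L$.
We use parameters $\theta\leq1/5$, $\epsilon\leq1/2$ and $M\geq1$, which depend only on $m$ and are fixed in this order.
In case (E) we set $\theta=1/5$, and in case (M) we take $\theta$ sufficiently small.
Then $\epsilon$ is taken sufficiently small and $M$ sufficiently large.
The constants hidden in $\lesssim$ and $\cO$ depend on $m$, and depend on these parameters only if a subscript says so.
From now on, $r=r_L$ and all memberships refer to $L$.

\subsection{Classification of Centers and Clients}

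Let
\[ \lambda=\max_{o\in O\setminus L}\ \bigl(\phi(L)-\phi(L+o)\bigr)\ . \]
Since $s\mapsto s^{-2/p}$ is convex, adding $o$ to $L-l$ saves at least as much as adding it to $L$.
Hence
\begin{equation}\label{eq:price}
\lambda\leq\phi(L-l)-\phi(L)+\tau\qquad\text{for all }l\in L\ .
\end{equation}

For $l\in L$ let $R_l=r_{L-l}(l)$ and $b_l=\min\{d(l,O),R_l\}$.
The \emph{zone} of $l$ is the set of all $x$ with $d(x,l)\leq R_l/3$.
By Lemma~\ref{lem:lip}, we have $r_{L-l}(x)\geq2d(x,l)$ inside the zone and $r_{L-l}(x)\leq4d(x,l)$ outside of it.
Therefore
\begin{align}
&\mu_l(x)>1/2\ ,\quad d(x,l)\lesssim r(x)\ ,\quad r_{L-l}(x)\leq2R_l&&\text{inside the zone,}\label{eq:in}\\
&r_{L-l}(x)^2-r(x)^2\lesssim\mu_l(x)\,r(x)^2&&\text{outside the zone.}\label{eq:out}
\end{align}
In particular, the zones are disjoint.

\begin{definition}
A center $l\in L$ is a \emph{twin} if some $o\in O$ satisfies $d(o,l)\leq\theta\,r_{L-l}(o)$.
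Its \emph{partner} $o_l$ is a closest such $o$.
All other centers of $L$ are \emph{free}.
\end{definition}

By Lemma~\ref{lem:lip}, a point $o$ that satisfies this condition has $d(o,l)\leq\theta R_l/(1-\theta)$, and any other point has $d(o,l)>\theta R_l/(1+\theta)$.
We obtain
\begin{align}
&d(o_l,l)\leq R_l/4\quad\text{and}\quad d(o_l,l)\leq\tfrac32b_l&&\text{if $l$ is a twin,}\label{eq:twin}\\
&R_l\leq2b_l/\theta\quad\text{and}\quad\mu_l(o)<\mu^*=1/(1+\theta^p)\ \text{ for all }o\in O&&\text{if $l$ is free.}\label{eq:free}
\end{align}
A partner lies in the zone of its twin, so different twins have different partners.
Let $O'\subset O$ be the set of points that are not partners, and let $N=\abs{O'}$.
There are exactly $N$ free centers.
Every point of $L\cap O$ is its own partner, so $O'\cap L=\emptyset$.
We call $l\in L$ \emph{crowded} if $n_{O'}(l,t)\geq M\,n_L(l,2t)$ for some $t$.
By Lemma~\ref{lem:vitali}, at most $N/M$ centers are crowded.

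\begin{definition}
A client $x$ is \emph{tight} if $d(x,O)<\epsilon\,r(x)$, and \emph{loose} otherwise.
We attach each tight client to a nearest point of $O$, and let $\sigma_o$ be the sum of $w(x)r(x)^2$ over the clients attached to $o$.
\end{definition}

If $x$ is attached to $o$, then $o\notin L$, and for all $l\in L$
\begin{equation}\label{eq:tight}
d(o,l)=(1\pm\epsilon)\,d(x,l)\qquad\text{and}\qquad\mu_l(x)=(1\pm\cO(\epsilon))\,\mu_l(o)\ .
\end{equation}
Once $o$ is a center, its attached clients cost at most $\epsilon^2\sigma_o$.
Hence $\sigma_o\leq2\lambda$.

Loose clients and crowded centers only contribute error terms.
We set
\[ E_l=\tau+\lambda\cdot[\,l\text{ is crowded}\,]+\sum_{x\text{ loose}}w(x)\,\mu_l(x)\bigl(r(x)^2+M^{2/p}r_O(x)^2\bigr)\qquad\text{and}\qquad E=\sum_{l\in L}E_l\ . \]

\begin{lemma}\label{lem:error}
We have $E\leq\cO_\epsilon(N\lambda/M)+\cO_{\epsilon,M}(\phi(O)+K\tau)$.
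Moreover, if $l$ is not crowded, then every $x$ in its zone satisfies $b_l\lesssim r(x)+M^{1/p}r_O(x)$.
\end{lemma}

\begin{proof}
Let $l$ be a center of $L$ nearest to a point $x$.
Every twin $k\neq l$ has $d(x,k)\geq R_k/2$, and so $d(x,o_k)\geq d(x,k)/2$ by \eqref{eq:twin}.
Thus
\begin{equation}\label{eq:field}
S_O(x)\leq d(x,O)^{-p}+2^pS_{L-l}(x)+S_{O'}(x)\ .
\end{equation}
Let $x\notin L$ be loose.
If $S_{O'}(x)\leq M\,r(x)^{-p}$, then \eqref{eq:field} gives $r(x)\lesssim_{\epsilon,M}r_O(x)$.
Otherwise, the numbers $a_o=(r(x)/d(x,o))^p\leq\epsilon^{-p}$ for $o\in O'$ sum to more than $M$.
Adding $o$ to $L$ saves a fraction $1-(1+a_o)^{-2/p}\gtrsim_\epsilon a_o$ of the cost of $x$.
The savings of all $o\in O'$ sum to at most $N\lambda$, so clients of this second kind cost $\cO_\epsilon(N\lambda/M)$ in total.
This proves the first statement.

For the second, we may assume $b_l>0$.
We have $n_{O'}(l,t)\leq M(1+n_{L-l}(l,2t))$ for all $t$, and $n_{O'}(l,t)=0$ for $t<b_l$.
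So \eqref{eq:layer} and \eqref{eq:field} give $S_O(l)\lesssim Mb_l^{-p}$.
If $d(x,l)\leq b_l/2$, then $r_O(x)\geq r_O(l)/2\gtrsim M^{-1/p}b_l$.
Otherwise $b_l\lesssim r(x)$ by \eqref{eq:in}.
\end{proof}

\subsection{Consequences of Local Optimality}

Let $T_l=\sum_{o\in O}\mu_l(o)\sigma_o$.

\begin{lemma}\label{lem:three}
Let $l\in L\setminus O$.
\begin{enumerate}
\item[\normalfont(a)] We have
\[ \lambda\lesssim(R_l/b_l)^2E_l+\sum_{o\in O}\mu_l(o)\,\sigma_o\max\{1,R_l/d(o,l)\}^2\ . \]
\item[\normalfont(b)] If $l$ is a twin, then, with $c_o=2.01$ if $\mu_l(o)\leq1/2$ and $c_o=4$ otherwise,
\[ \sigma_{o_l}\leq\cO(E_l)+\sum_{o\in O-o_l}c_o\,\mu_l(o)\,\frac{d(o_l,l)}{d(o,l)}\,\sigma_o\ . \]
\item[\normalfont(c)] If $l$ is free and not crowded, then for all $o\in O\setminus L$
\[ (1-\epsilon^2)\,\sigma_o\leq\cO_\theta(E_l+\epsilon T_l)+\sum_{y\in(O\setminus L)-o}\sigma_y\,f_{\mu_l(y)}\Bigl(\frac{d(y,o)}{d(y,l)}\Bigr)\ . \]
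\end{enumerate}
\end{lemma}

\begin{proof}
If $l$ is crowded, then $\lambda\leq E_l$, and (a) and (b) are immediate.
Assume that $l$ is not crowded.

(a) By \eqref{eq:in}, \eqref{eq:out} and Lemma~\ref{lem:error}, closing $l$ raises the cost of the loose clients by $\cO((R_l/b_l)^2E_l)$.
For a tight client $x$, it raises $r(x)^2$ by $\cO(\mu_l(x)r(x)^2\max\{1,R_l/d(x,l)\}^2)$.
Now apply \eqref{eq:tight} and \eqref{eq:price}.

(b) Swap $l$ for $o_l$.
The clients attached to $o_l$ save at least $(1-\epsilon^2)\sigma_{o_l}$.
For $x\notin L$ let $t_x=d(o_l,l)/d(x,l)$.
By \eqref{eq:mean}, the relative increase in the cost of $x$ is at most
\[ (1+t_x)^{2\mu_l(x)}-1\leq\mu_l(x)(2t_x+t_x^2)\ . \]
Outside the zone we have $t_x\leq1$, and inside we have $r(x)t_x\leq\frac32b_l$.
The client $l$ itself pays at most $w(l)(\frac32b_l)^2$.
By Lemma~\ref{lem:error}, the loose clients therefore lose $\cO(E_l)$.
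If $x$ is attached to $o\neq o_l$, then $t_o\leq3/2$, and by \eqref{eq:tight} the relative increase is at most $(1+\cO(\epsilon))((1+t_o)^{2\mu_l(o)}-1)$.
The last factor is at most $3.5\mu_l(o)t_o$, and at most $2\mu_l(o)t_o$ if $\mu_l(o)\leq1/2$.
The claim follows for small $\epsilon$.

(c) Swap $l$ for $o$.
The loose clients lose no more than in (a), which is $\cO_\theta(E_l)$ by \eqref{eq:free}.
If $x$ is attached to $y\neq o$, then $d(x,o)/d(x,l)\leq(1+\epsilon)\,d(y,o)/d(y,l)+\epsilon$.
By \eqref{eq:smooth}, \eqref{eq:free} and \eqref{eq:tight}, the relative change in its cost is at most $f_{\mu_l(y)}(d(y,o)/d(y,l))+\cO_\theta(\epsilon\mu_l(y))$.
\end{proof}

We will use the following observation about (b) twice.
A partner $o$ lies outside the zone of every other twin $l$, so $d(o_l,l)/d(o,l)\leq3/4$.
Its memberships in these twins sum to less than $1/2$.
Hence its coefficients, summed over all other twins $l\notin O$, satisfy
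\begin{equation}\label{eq:column}
\sum_lc_o\,\mu_l(o)\,\frac{d(o_l,l)}{d(o,l)}\leq2.01\cdot\frac12\cdot\frac34<\frac45\ .
\end{equation}

\subsection{Counting Memberships}

We remove the twins that collect too little membership.
Start with $A=O$.
While some twin $k$ has $o_k\in A$ and $\sum_{o\in A}\mu_k(o)\leq1$, delete $o_k$ from $A$ and call $k$ \emph{passive}.
At the end, let $P$ be the set of passive twins with $o_k\neq k$, and let $Y=\{y\in A\mid\sigma_y>0\}$.
Every $o$ with $\sigma_o>0$ is in $Y$ or is the partner of a twin in $P$.

The points of $A$ distribute a total membership of $\abs{A}$, which is $N$ plus the number of twins that are not passive.
Each of those twins receives more than $1$.
Together with the deletion rule, this gives
\begin{equation}\label{eq:budget}
\sum_{l\text{ free or in }P}\ \sum_{y\in Y}\mu_l(y)\leq N\ ,\qquad\sum_{y\in Y}\mu_k(y)\leq1-\mu_k(o_k)<\frac12\quad\text{for }k\in P\ .
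\end{equation}

Two lemmas remain, and they are the only place where (M) and (E) differ.
The first one expresses the cost of the deleted partners through the cost of $Y$.

\begin{lemma}\label{lem:split}
There are numbers $\alpha_k(y),\zeta_k\geq0$ for $k\in P$ and $y\in Y$ such that
\[ \sigma_{o_k}\leq\zeta_k+\sum_{y\in Y}\alpha_k(y)\sigma_y\ ,\qquad\sum_{k}\zeta_k\lesssim E\ ,\qquad\sum_{k,y}\alpha_k(y)\leq10N\ , \]
and
\[ \sum_{l\text{ free}}\ \sum_{y\in Y}\bigl(\mu_l(y)+4\nu_l(y)\bigr)\leq N\ ,\qquad\text{where}\quad\nu_l(y)=\sum_{k\in P-l}\alpha_k(y)\,\mu_l(o_k)\,\frac{d(y,l)}{d(o_k,l)}\ . \]
In case {\normalfont(M)}, all $\alpha_k(y)$ are zero.
\end{lemma}

One can think of $\nu_l(y)$ as an indirect membership of $y$ in $l$, passed on by the passive twins.
The second lemma says that a free center which collects little more than one unit has a profitable swap.

\begin{lemma}\label{lem:core}
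There is a $\delta\in(0,1)$, depending only on $m$ and $\theta$, with the following property.
If $l$ is free and $\emptyset\neq J\subset Y$ satisfies $\sum_{y\in J}(\mu_l(y)+4\nu_l(y))\leq1+\delta$, then some $o\in J$ has
\[ \sum_{y\in J-o}\sigma_y\,f_{\mu_l(y)}\Bigl(\frac{d(y,o)}{d(y,l)}\Bigr)+2\sum_{y\in J}\nu_l(y)\,\sigma_y\,\frac{d(o,l)}{d(y,l)}\leq(1-\delta)\,\sigma_o\ . \]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:metric} for case (M) and in Section~\ref{sec:euclid} for case (E).

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For a free center $l$, let $\tilde\mu_l(y)=\sum_{k\in P}\alpha_k(y)\mu_l(o_k)$ and $\tilde E_l=E_l+\sum_{k\in P}\zeta_k\mu_l(o_k)$.
Call $l$ \emph{good} if
\[ \sum_{y\in Y}(\mu_l(y)+4\nu_l(y))\leq1+\delta\qquad\text{and}\qquad\sum_{y\in Y}\tilde\mu_l(y)\leq40/\delta\ . \]
By Lemma~\ref{lem:split}, at most $N/(1+\delta)$ free centers violate the first condition and at most $\delta N/4$ violate the second.
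So at least $\delta N/4$ centers are good.

We claim that $\lambda\lesssim_\theta\tilde E_l$ for every good $l$.
This is clear if $l$ is crowded, so assume that it is not.
For $J\subset Y$ let
\[ G(J)=\tilde E_l+\epsilon T_l+\sum_{y\in Y\setminus J}(\mu_l(y)+\tilde\mu_l(y))\,\sigma_y\ . \]
Given $J\neq\emptyset$, apply Lemma~\ref{lem:three}(c) to the point $o$ from Lemma~\ref{lem:core}.
By \eqref{eq:smooth}, each $y\in Y\setminus J$ contributes $\cO_\theta(\mu_l(y)\sigma_y)$.
By \eqref{eq:linear} and \eqref{eq:smooth}, the partner of $k\in P$ contributes at most
\[ \Bigl(\zeta_k+\sum_{y\in Y}\alpha_k(y)\sigma_y\Bigr)\,\mu_l(o_k)\,\min\Bigl\{2\,\frac{d(o,l)}{d(o_k,l)},\ \cO(1)\Bigr\}\ . \]
We use the first entry of the minimum for the terms with $y\in J$, and the second for all others.
The terms with $y\in J$ then add up to the second sum in Lemma~\ref{lem:core}.
We obtain $(1-\epsilon^2)\sigma_o\leq(1-\delta)\sigma_o+\cO_\theta(G(J))$.
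For $\epsilon^2\leq\delta/2$, this means $\sigma_o\lesssim_\theta G(J)$, and thus
\[ G(J-o)\leq G(J)\cdot\exp\bigl(\cO_\theta(\mu_l(o)+\tilde\mu_l(o))\bigr)\ . \]
Start from $J=Y$ and repeat this step until $J$ is empty.
Since $l$ is good, the exponents sum to $\cO_\theta(1)$.
Hence
\[ T_l\leq G(\emptyset)\lesssim_\theta G(Y)=\tilde E_l+\epsilon T_l\ . \]
For small $\epsilon$ we get $T_l\lesssim_\theta\tilde E_l$.
The claim now follows from Lemma~\ref{lem:three}(a) and \eqref{eq:free}.

Summing over the good centers gives $N\lambda\lesssim_\theta E$.
If $M$ is large enough, then Lemma~\ref{lem:error} shows that $N\lambda$ and $E$ are both $\cO_{\theta,\epsilon,M}(\phi(O)+K\tau)$.
The loose clients cost at most $E$, and the clients attached to $O'$ cost at most $2N\lambda$.
Finally, summing Lemma~\ref{lem:three}(b) over all twins outside of $O$ and using \eqref{eq:column} gives
\[ \sum_{o\in O\setminus O'}\sigma_o\leq\cO(E+N\lambda)+\frac45\sum_{o\in O\setminus O'}\sigma_o\ . \]
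Therefore $\phi(L)\lesssim E+N\lambda$.
\end{proof}

As in \cite{arya04,kanungo04}, insisting on a minimum improvement makes the heuristic efficient.

\begin{corollary}
In cases {\normalfont(M)} and {\normalfont(E)}, suppose that single-swap accepts only swaps that save at least a fraction $1/(2\gamma K)$ of the cost.
Then it stops after polynomially many steps with a $2\gamma$-approximation.
On Euclidean instances, its cost is at most $8\gamma$ times that of any $K$ centers in $\R^D$.
\end{corollary}

\begin{proof}
The costs of any two solutions differ by a factor that is at most exponential in the input size, which bounds the number of steps.
Apply Proposition~\ref{prop:main} with $\tau=\phi(L)/(2\gamma K)$.
For the last statement, move the given centers one after another to a nearest client that is not yet used.
Used clients have cost $0$, and the distances of all other clients at most double.
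\end{proof}

\section{The Metric Case}\label{sec:metric}

In this section we assume $p>1$.

\subsection{Proof of Lemma~\ref{lem:split}}

We set $\alpha=0$ and $\zeta_k=\sigma_{o_k}$.
By \eqref{eq:budget}, we only have to show $\sum_k\zeta_k\lesssim E$.

Fix $k\in P$.
Let $\theta_k=d(o_k,k)/r_{L-k}(o_k)\leq\theta$ and $\Pi_k=\sum_{k'\in P-k}\mu_k(o_{k'})\zeta_{k'}$.
Both $d(o_k,k)$ and $b_k$ are within a factor $2$ of $\theta_kR_k$.
All $o\neq o_k$ with $\sigma_o>0$ have $\mu_k(o)<1/2$, so they lie outside the zone of $k$.
By \eqref{eq:budget} we have $\sum_{y\in Y}\mu_k(y)\sigma_y\leq2\theta_k^p\lambda$.
Parts (a) and (b) of Lemma~\ref{lem:three} thus give
\[ \lambda\lesssim\theta_k^{-2}(E_k+\zeta_k)+\theta_k^p\lambda+\Pi_k\qquad\text{and}\qquad\zeta_k\lesssim E_k+\theta_k(\theta_k^p\lambda+\Pi_k)\ . \]
For small $\theta$, the term $\theta_k^p\lambda$ in the first inequality is absorbed by its left-hand side.
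Substituting into the second one yields
\[ \zeta_k\lesssim E_k+\theta^{p-1}\zeta_k+\theta\,\Pi_k\ . \]
We sum over $k$ and use $\sum_k\Pi_k\leq\sum_k\zeta_k$.
Since $p>1$, the claim follows for small $\theta$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:core}}

Write $J=\{y_i\}_i$, $\mu_i=\mu_l(y_i)$, $d_i=d(y_i,l)$, $\sigma_i=\sigma_{y_i}$ and $g_\mu(t)=f_\mu(1+t)$.
If the lemma fails, then the triangle inequality gives
\begin{equation}\label{eq:contrary}
(1-\delta)\,\sigma_i<\sum_{j\neq i}\sigma_j\,g_{\mu_j}(d_i/d_j)\qquad\text{for all }i\ .
\end{equation}
In particular, $\abs{J}\geq2$.
Comparing with the exponent $p=1$, we have for $t>0$ and $e=1-\mu$
\begin{equation}\label{eq:pone}
g_\mu(t)<\Bigl(\frac{1+t}{1+et}\Bigr)^2-1=\frac{\mu t\,(2+(1+e)t)}{(1+et)^2}\ .
\end{equation}

\begin{claim}\label{claim:sqrt}
There is a $c>0$, depending only on $p$, such that $g_\mu(t)\leq(1-c)\frac{\mu}{1-\mu}\sqrt t$ for all $\mu\leq4/5$ and $t>0$.
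\end{claim}

\begin{proof}
We first show that the right-hand side of \eqref{eq:pone} is at most $\frac\mu e\sqrt t$.
With $\xi=\sqrt e$ and $z=\sqrt{et}$, this reads
\[ 2\xi z+(\xi+1/\xi)\,z^3\leq(1+z^2)^2\ . \]
The left-hand side is convex in $\xi\in[1/\sqrt5,1]$, so it suffices to check the endpoints.
For $\xi=1$, use $2z\leq1+z^2$.
For $\xi=1/\sqrt5$, the left-hand side is at most $0.9z+2.7z^3$, and
\[ (1+z^2)^2-0.9z-2.7z^3=(z^2-1.35z-0.2)^2+(0.5775z^2-1.44z+0.96)\ , \]
where the last quadratic has negative discriminant.

The function $(1-\mu)g_\mu(t)/(\mu\sqrt t)$ is therefore smaller than $1$.
It extends continuously to $\mu=0$ with value $\frac2p(1-(1+t)^{-p})/\sqrt t<2\sqrt t/(1+t)\leq1$.
By \eqref{eq:smooth}, it tends to $0$ uniformly in $\mu$ as $t\to0$ or $t\to\infty$.
So its supremum is smaller than $1$.
\end{proof}

\paragraph{Case 1:} All $\mu_i$ are at most $4/5$.
Let $\omega_i=\mu_i/(1-\mu_i)$, $s_i=\sigma_i/\sqrt{d_i}$ and $a=(1-\delta)/(1-c)$, where $\delta<c$.
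By \eqref{eq:contrary} and Claim~\ref{claim:sqrt}, we have $(a+\omega_i)s_i<\sum_j\omega_js_j$.
Multiplying by $\omega_i/(a+\omega_i)$ and summing gives
\[ 1<\sum_i\frac{\omega_i}{a+\omega_i}=\sum_i\frac{\mu_i}{1+(a-1)(1-\mu_i)}\leq\frac{1+\delta}{1+(a-1)/5}\ . \]
This is false for small $\delta$.

\paragraph{Case 2:} One membership, say $\mu_0=1-e$, exceeds $4/5$.
By \eqref{eq:free} we have $1-\mu^*\leq e<1/5$.
The other memberships have a sum $n\leq e+\delta$, which we may assume to be at most $1/4$.
From \eqref{eq:pone} we get
\[ g_{\mu_0}(t)\leq Ht\ \text{ with }H=\frac{(1+e)^2}{4e}\ ,\qquad g_{\mu_j}(t)\leq\frac{2\mu_jt}{1+5t/8}\ \text{ for }j\neq0\ . \]
The first bound is $4xy\leq(x+y)^2$ for $x=\mu_0$ and $y=e(2+(1+e)t)$.
The second follows by comparing coefficients, using $\mu_j\leq1/4$.
Let $s_i=\sigma_i/d_i$ and $V=\sum_{j\neq0}\mu_js_j$.
Then \eqref{eq:contrary} gives $(1-\delta)s_0<2V$ and
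\[ (1-\delta)\,s_i<Hs_0+\sum_{j\neq0}\frac{2\mu_js_j}{1+5d_i/(8d_j)}\qquad\text{for }i\neq0\ . \]
Multiply by $\mu_is_i$ and sum over $i\neq0$.
By Cauchy--Schwarz, the left-hand side becomes at least $(1-\delta)V^2/n$.
The double sum is at most $\frac{16}{13}V^2$, because $\frac1{1+5t/8}+\frac1{1+5/(8t)}$ is largest at $t=1$.
Hence
\[ (1-\delta)^2<n\Bigl(2H+\frac{16}{13}\Bigr)\leq\Bigl(1+\frac\delta e\Bigr)\Bigl(\frac{(1+e)^2}2+\frac{16e}{13}\Bigr)<0.97\,\Bigl(1+\frac{\delta}{1-\mu^*}\Bigr)\ . \]
Again, this is false for small $\delta$.\hfill$\square$

\section{The Euclidean Case}\label{sec:euclid}

In this section we assume $p\leq1$, $\theta=1/5$ and $X\subset\R^D$.
The argument above no longer bounds the cost of the passive partners by the error terms.
Instead, we pay for their influence with the membership that $Y$ spends on the passive twins.

\subsection{Proof of Lemma~\ref{lem:split}}

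For $k\in P$ and $o\in O-o_k$ let $B(k,o)=2.01\,\mu_k(o)\,d(o_k,k)/d(o,k)$, and let $B(k,o_k)=0$.
Let $B_Y$ be the submatrix with columns in $Y$, and $B_P$ the square submatrix whose columns are the partners of $P$.
All off-diagonal memberships that occur in them are below $1/2$.
So Lemma~\ref{lem:three}(b) says that the vectors $\sigma_P=(\sigma_{o_k})_k$ and $\sigma_Y=(\sigma_y)_y$ satisfy
\[ \sigma_P\leq B_P\sigma_P+B_Y\sigma_Y+z\ ,\qquad\text{where }0\leq z_k\lesssim E_k\ . \]
By \eqref{eq:column}, the matrix $(I-B_P)^{-1}=\sum_{i\geq0}B_P^i$ is non-negative with column sums at most $5$.
We set $\alpha=(I-B_P)^{-1}B_Y$ and $\zeta=(I-B_P)^{-1}z$.
No $y\in Y$ lies in the zone of $k\in P$, so $B(k,y)\leq2\mu_k(y)$.
With \eqref{eq:budget}, this proves the first three statements.
The last one rests on a bound for cross-ratios.

\begin{claim}\label{claim:cross}
Let $k\in P$ and $y\in Y$.
The numbers $\displaystyle C_l=\frac{d(o_k,k)\,d(y,l)}{d(y,k)\,d(o_k,l)}$ satisfy $\sum_{l\in L-k}\mu_l(o_k)\,C_l\leq0.124$.
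\end{claim}

\begin{proof}
Let $\vartheta=d(o_k,k)/r_{L-k}(o_k)\leq1/5$, $a_l=d(o_k,k)/d(o_k,l)$ and $\varrho=d(o_k,k)/d(y,k)$.
Then $\sum_la_l^p=\vartheta^p$.
Since $\mu_k(y)\leq1-\mu_k(o_k)$, we have
\[ \sum_l(a_l/C_l)^p=\frac{1-\mu_k(y)}{\mu_k(y)}\geq\vartheta^{-p}\ . \]
So some $j\in L-k$ has $C_j\leq\vartheta^2$.
The triangle inequality gives $\abs{C_l-\varrho}\leq a_l(1+\varrho)$ for all $l$.
For $l=j$, this yields $1+\varrho\leq(1+\vartheta^2)/(1-a_j)$.
For $l\neq j$ we have $a_l+a_j\leq\vartheta$ because $p\leq1$, and so
\[ C_l\leq C_j+(a_l+a_j)(1+\varrho)\leq\vartheta^2+\vartheta\,\frac{1+\vartheta^2}{1-a_j}\ . \]
Average the $C_l$ with the weights $(a_l/\vartheta)^p=\mu_l(o_k)/(1-\mu_k(o_k))$.
The weight of $j$ is at least $a_j$, so the average is at most $\vartheta^2+\vartheta+\vartheta^3\leq0.248$.
Finally, $1-\mu_k(o_k)<1/2$.
\end{proof}

The identity $\alpha=B_Y+B_P\alpha$ reads
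\[ \alpha_k(y)=2.01\,\frac{d(o_k,k)}{d(y,k)}\,\bigl(\mu_k(y)+\nu_k(y)\bigr)\ . \]
Insert this into the definition of $\nu_l(y)$.
Since $2.01\cdot0.124<1/4$, Claim~\ref{claim:cross} gives
\[ 4\sum_{l\in L}\nu_l(y)\leq\sum_{k\in P}\bigl(\mu_k(y)+\nu_k(y)\bigr)\ ,\qquad\text{and so}\qquad4\sum_{l\text{ free}}\nu_l(y)\leq\sum_{k\in P}\mu_k(y)\ . \]
Summing over $y$ and applying \eqref{eq:budget} completes the proof.\hfill$\square$

\subsection{An Inequality for One Center}

We first treat the case in which the memberships sum to at most $1$.
The center $l$ is placed at the origin.

\begin{lemma}\label{lem:exact}
There is a $c_1>0$, depending only on $p$, with the following property.
Consider a non-empty finite family of vectors $y_i\in\R^D$ of lengths $d_i>0$, and numbers $\sigma_i>0$, $0<\mu_i\leq\mu^*$ and $\nu_i\geq0$ with $\sum_i(\mu_i+4\nu_i)\leq1$.
Assume that $\rho_i=d_i(\mu_i/(1-\mu_i))^{1/p}$ satisfies $\rho_i\leq\rho_j+d_i+d_j$ for all $i,j$.
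Then, with $s_j=\sigma_j/d_j$, some index $i$ has
\[ \sum_{j\neq i}\sigma_j\,f_{\mu_j}\Bigl(\frac{\norm{y_i-y_j}}{d_j}\Bigr)+2d_i\sum_j\nu_js_j\leq\sigma_i-c_1d_i\sum_j(\mu_j+\nu_j)s_j\ . \]
\end{lemma}

Call $j$ \emph{light} if $\mu_j\leq1/2$, and then set $v_j=\mu_js_j$.
At most one index is not light.
If it exists, we name it $0$ and set
\[ e=1-\mu_0\ ,\qquad H=(4e\mu_0)^{-1/p}\ ,\qquad v_0=Hs_0/2\ ,\qquad\chi=2(2eH)^{-1/2}-2\ . \]
To estimate these quantities, let $\vartheta=(e/\mu_0)^{1/p}\in[1/5,1)$, $\Lambda=\ln(1/\vartheta)<1.61$ and $u=p\Lambda/2\leq\frac12\ln5$.
Then $1-2e=\tanh u\leq2/3$, $\ln(1/(2e))\geq u$ and $H=(\cosh u)^{2/p}$.
It follows that
\begin{equation}\label{eq:H}
0\leq\ln H\leq\frac{u\Lambda}2<\ln2\qquad\text{and}\qquad2>\chi\geq\ln\frac1{2eH}\geq u-\frac{u\Lambda}2>0\ .
\end{equation}
Let $\hat y_i=y_i/d_i$, $k_{ii}=0$, and
\[ k_{ij}=\frac{\sigma_j}{d_iv_j}\,f_{\mu_j}\Bigl(\frac{\norm{y_i-y_j}}{d_j}\Bigr)\qquad\text{for }i\neq j\ . \]

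\begin{claim}\label{claim:pair}
There is a $c_0>0$, depending only on $p$, such that for every light $j$ and every $i\neq j$
\[ k_{ij}\leq2\ ,\qquad k_{j0}\leq2+4\chi\ ,\qquad\frac{k_{ij}+k_{ji}}2\leq1-\langle\hat y_i,\hat y_j\rangle+\chi\cdot[\,i=0\,]-c_0\ . \]
\end{claim}

\begin{proof}
Let $a=d_i$, $b=d_j$, $c=\norm{y_i-y_j}$ and $\varrho=a/b$.
The law of cosines gives
\begin{equation}\label{eq:cos}
\frac{c-b}a+\frac{c-a}b=1-\langle\hat y_i,\hat y_j\rangle-\frac{(a+b-c)^2}{2ab}\ .
\end{equation}
By \eqref{eq:linear} we have $k_{ij}/2\leq(c-b)/a\leq1$.
We first prove the third inequality with $c_0=0$.
If $i$ is light, it follows directly from \eqref{eq:cos}.

Let $i=0$.
From $e+\mu_0t^{-p}\geq2\sqrt{e\mu_0}\,t^{-p/2}$ we get $f_{\mu_0}(t)\leq Ht-1$ for all $t$.
With \eqref{eq:H},
\begin{equation}\label{eq:heavy}
\frac{k_{j0}}2\leq\frac{c-a/H}b\leq\frac{c-a}b+\frac{u\Lambda}2\,\varrho\ .
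\end{equation}
We have $\rho_0=a/\vartheta$, and $\rho_j\leq\vartheta b$ because $\mu_j\leq e$.
The assumption on the $\rho_i$ therefore gives
\begin{equation}\label{eq:far}
(1-\vartheta)(1+\varrho)\leq1+\vartheta^2\ ,\qquad\text{and so}\qquad\Lambda(1+\varrho)\leq\Gamma(\vartheta)=\frac{1+\vartheta^2}{1-\vartheta}\,\ln\frac1\vartheta\ .
\end{equation}
With $x=1-\vartheta$ we have $\Gamma=2-x+\sum_{n\geq2}(\frac1{n-1}-\frac2{n(n+1)})x^n$, so $\Gamma$ is convex.
Moreover, $\Gamma(1)=2$, $\Gamma(1/4)<2$ and $\Gamma(1/5)<2.1$.
In particular $\Lambda(2+\varrho)<4$, and \eqref{eq:H} and \eqref{eq:heavy} give $k_{j0}\leq2+4\chi$.
If $\vartheta\geq1/4$, then $\Lambda(1+\varrho)\leq2$.
The last term of \eqref{eq:heavy} is then at most $\chi$, and the third inequality follows from \eqref{eq:cos}.

If $\vartheta<1/4$, we need a sharper bound on $k_{ij}$.
Here $z=c/b-1\leq\varrho<1/2$.
For $z\geq0$, the function $\beta\mapsto((1+z)^\beta-1)/\beta$ is increasing and convex.
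Since $2\mu_j\leq2e$, we obtain from \eqref{eq:mean}
\[ \frac{f_{\mu_j}(1+z)}{2\mu_j}\leq2ez+(1-2e)\ln(1+z)\leq z-\frac{\tanh u}3\,z^2\ . \]
For either sign of $z$, this improvement and the last term of \eqref{eq:cos} together save at least
\[ \frac1\varrho\Bigl(\frac{\tanh u}3\max\{z,0\}^2+\frac{(\varrho-z)^2}2\Bigr)\geq\frac{\tanh u}{3+2\tanh u}\,\varrho\geq0.19\,u\varrho\ , \]
where we used $0.828\,u\leq\tanh u\leq2/3$.
By \eqref{eq:H} and \eqref{eq:heavy}, it remains to check that $\Lambda(1+\varrho)\leq2+0.38\varrho$.
For $\varrho\leq0.3$ this follows from $\Lambda<1.61$, and for $\varrho\geq0.3$ it follows from $\Gamma(\vartheta)<2.1$.

We now show that the slack is bounded away from $0$.
If $a/b$ is sufficiently small, then $k_{ji}=\cO(a/b)$ by \eqref{eq:smooth}, while the bound we used for $k_{ji}/2$ is at least $1-2a/b$.
The slack is then at least $1/2$.
The same argument applies to $k_{ij}$ if $b/a$ is sufficiently small.
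So we may restrict $\varrho$ to a compact subinterval of $(0,\infty)$.

The slack is a function of $\mu_i$, $\mu_j$, $\varrho$ and $c/b$.
It is continuous, also at $\mu_i=1/2$, where $H=1$ and $\chi=0$.
It extends continuously to vanishing memberships, where $f_\mu(t)/(2\mu)$ becomes $(1-t^{-p})/p$ for $t\geq1$.
The only constraints we used are the triangle inequality, $\mu_i\leq\mu^*$, $\mu_j\leq\min\{1/2,1-\mu_i\}$, and \eqref{eq:far} if $\mu_i>1/2$.
They define a compact set, so it suffices to show that the slack is positive at each of its points.
If $c>b$, then our bound on $k_{ij}$ is strict, since $h_\mu(t)<t^{2\mu}$ and $(1-t^{-p})/p<\ln t$ for $t>1$.
If $c\leq b$, then $(a+b-c)^2/(2ab)\geq\varrho/2$, of which we used at most $0.19\,u\varrho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Let $V=\sum_jv_j$ and $F=\sum_j\nu_js_j$, and scale the $\sigma_j$ so that $V+F=1$.
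Then $\sum_j(\mu_j+\nu_j)s_j\leq2$.
We have to show that one of the numbers
\[ \Delta_i=s_i-\sum_jk_{ij}v_j-2F \]
is at least a positive constant.
We have $s_i\geq v_i$ and $k_{ij}\leq10$.
So if some $v_i$ is at least $0.95$, then $\Delta_i\geq0.45$.
Otherwise, $Z=c_0\sum_{i\neq j}v_iv_j+2F^2$ is at least a positive constant.
We show that the weighted average $Q=\sum_i(v_i+\nu_is_i)\Delta_i$ is at least $Z$.

If all indices are light, set $v_0=\chi=0$ and $H=e=1$.
Let $W=V-v_0+2F$.
Since $\sum_{j\text{ light}}\mu_j+4\sum_j\nu_j\leq e$, Cauchy--Schwarz gives
\[ \sum_i(v_i+\nu_is_i)\,s_i\geq\frac{2v_0^2}H+\frac{W^2}e\ . \]
By Claim~\ref{claim:pair},
\begin{align*}
\sum_{i,j}v_ik_{ij}v_j&\leq V^2-\Bigl\Vert\sum_iv_i\hat y_i\Bigr\Vert^2+2\chi v_0(V-v_0)-c_0\sum_{i\neq j}v_iv_j\ ,\\
\sum_{i,j}\nu_is_ik_{ij}v_j&\leq2FV+4\chi v_0F\ .
\end{align*}
The norm is at least $\max\{v_0-W,0\}$, and $V^2+4FV+2F^2=(v_0+W)^2-2F^2$.
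Hence
\[ Q-Z\geq\frac{2v_0^2}H+\frac{W^2}e-(v_0+W)^2+\max\{v_0-W,0\}^2-2\chi v_0W\ . \]
If all indices are light, the right-hand side is $0$.
Otherwise, by the choice of $\chi$, it equals $(v_0\sqrt{2/H}-W/\sqrt e)^2$ for $v_0\geq W$.
For $v_0\leq W$ it is non-increasing in $v_0$, since $H\geq1$ and $\chi\geq0$.
So it is always non-negative.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}

Place $l$ at the origin and write $J=\{y_i\}_i$, $\sigma_i=\sigma_{y_i}$, $\mu_i=\mu_l(y_i)$ and $\nu_i=\nu_l(y_i)$.
Then $\rho_i=r_{L-l}(y_i)$, so the condition on the $\rho_i$ holds by Lemma~\ref{lem:lip}.
For a small $\eta>0$, let
\[ \mu_i'=\frac{(1-\eta)\mu_i}{1-\eta\mu_i}\qquad\text{and}\qquad\nu_i'=(1-\eta)\nu_i\ . \]
This multiplies every $\rho_i$ by $(1-\eta)^{1/p}$ and so preserves the condition.
We have $(1-\eta)\mu_i\leq\mu_i'\leq(1-\eta(1-\mu^*))\mu_i$.
If $\delta\leq\eta(1-\mu^*)$, then Lemma~\ref{lem:exact} applies to $\mu'$ and $\nu'$, and yields an index $i$.

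Let $\Sigma$ be the left-hand side of Lemma~\ref{lem:core} for $o=y_i$, and let $U=d_i\sum_j(\mu_j+\nu_j)s_j$.
The argument of $f_{\mu_j}$ differs from $1$ by at most $d_i/d_j$.
By \eqref{eq:smooth}, we have $\Sigma=\cO(U)$, and passing from $\mu',\nu'$ back to $\mu,\nu$ changes the left-hand side by $\cO(\eta U)$.
For small $\eta$ we obtain $\Sigma+c_1U/2\leq\sigma_i$.
Together with $\Sigma=\cO(U)$, this gives $\Sigma\leq(1-\delta)\sigma_i$ for small $\delta$.\hfill$\square$

\section{Lower Bounds for Multi-Swap}\label{sec:lower}

Theorem~\ref{thm:noptas} and the second part of Theorem~\ref{thm:metric} come from the same construction.
Let $\beta=m-1=2/p$.

\begin{proposition}\label{prop:lower}
Suppose that a normed space contains, for infinitely many $n$, a set $U_n$ of $n$ unit vectors such that
\[ n^{1/p}\min_{u\neq v\in U_n}\norm{u-v}\to\infty\qquad\text{and}\qquad\frac1n\sum_{v\in U_n-u}\norm{u-v}^{-p}\to\kappa<1 \]
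uniformly in $u\in U_n$.
Let $a>0$ satisfy $1-(1+a)^{-\beta}<\beta(1-\kappa)$.
Then, for every $q$, the locality gap of $q$-swap on unweighted point sets in this space is at least $(a+\kappa)^\beta$.
\end{proposition}

\begin{proof}
Let $K\to\infty$, $n\geq K^{m+1}$ and $\rho=(aK)^{-1/p}$.
The instance consists of a set $L$ of $K$ points within distance $1/K$ of the origin, the set $O=U_K$, and a \emph{cloud} $u+\rho U_n$ around every $u\in O$.
We measure cost in units of $nK^{-\beta}$.
The clients in $L\cup O$ then cost $o(1)$ in every solution.
Every cloud point $x$ has $S_L(x)=(1+o(1))K$ and $S_O(x)=(a+\kappa+o(1))K$.
So each cloud costs $1+o(1)$ in $L$, and $\phi(L)/\phi(O)\to(a+\kappa)^\beta$.

It remains to show that $L$ is locally optimal.
Swap $j$ centers, where $1\leq j\leq q$.
The new centers lie at points $v_1,\dots,v_j\in O$ or in their clouds.
If $u\in O$ is none of the $v_i$, then by convexity of $s\mapsto s^{-\beta}$ the cost of its cloud grows by at least
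\[ \frac\beta K\Bigl((1-o(1))\,j-(1+o(1))\sum_{i=1}^j\norm{u-v_i}^{-p}\Bigr)\ . \]
The sum over these $u$ is at least $j\beta(1-\kappa)-o(1)$.

Now let $u$ occur $i\geq1$ times among $v_1,\dots,v_j$.
Since $\kappa<1$, the new value of $S$ is at most $(1+ia+o(1))K$ on average over the points of its cloud that are not centers.
By Jensen's inequality and concavity,this cloud saves at most
\[ 1-(1+ia)^{-\beta}+o(1)\leq i\,\bigl(1-(1+a)^{-\beta}\bigr)+o(1)\ . \]
The multiplicities $i$ sum to $j$.
By the choice of $a$, every swap increases the cost once $K$ is large enough.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:metric}]
In $\ell_1$, let $U_n$ consist of the first $n$ coordinate vectors.
Then $\kappa=2^{-p}$.
The function $\beta(1-\kappa)=\frac2p(1-2^{-p})$ is decreasing in $p$ and equals $1$ at $p=1$.
So for $m\geq3$, every $a>0$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noptas}]
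Here $p=2$ and $\beta=1$.
Take sets $U_n$ on the unit sphere of $\R^5$ that become uniformly distributed and have pairwise distances $\Omega(n^{-1/4})$.
For example, cut the sphere into small patches and place a grid of the same mesh in each.
By a packing argument, the points within distance $s$ of $u$ contribute $\cO(s^2)$ to $\frac1n\sum_v\norm{u-v}^{-2}$.
So this average converges, uniformly in $u$, to the integral over the sphere, which is
\[ \kappa=\int_{-1}^1\frac{\frac34(1-t^2)}{2(1-t)}\,dt=\frac34\ . \]
Every $a<1/3$ is admissible, and $1/3+3/4=13/12$.
\end{proof}

\section{Open Problems}

Our upper bounds show that the locality gap is finite, but they say little about its value.
For $m=2$, Proposition~\ref{prop:lower} applied to the coordinate vectors gives the lower bounds $3/2$ in Euclidean space and $13/4$ in $\ell_1$.
It would be interesting to know whether these are the limits of the $q$-swap gaps as $q$ grows.
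The same construction shows that the metric gap is $\Omega(1/(3-m))$ as $m$ approaches $3$, and we do not know whether this rate is tight.

Theorem~\ref{thm:noptas} uses a measure whose potential is larger at its center than on its support.
It remains open for exactly which dimensions and fuzzifiers multi-swap is an approximation scheme.

\end{document}
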